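\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),font=\rm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Dw}{\mathcal{D}_w}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}

\title{Left or Right: Bregman and Anisotropic Steps Are the Only Balanced Proximal Rules That Converge for Any Number of Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask which nonlinear versions of the \emph{Proximal Point Algorithm} (PPA) converge on monotone inclusions. We consider iterations $g(x^k,x^{k+1})\in T(x^{k+1})$ in which the same rule $g$ is applied to each of an arbitrary number of finite-dimensional blocks. The rule is everywhere defined, continuous, zero on the diagonal and \emph{balanced}, meaning that $g(x,y)+g(y,x)$ depends only on $x-y$. No convexity, monotonicity or differentiability is assumed. We prove that the iteration converges for every number of blocks and every maximal, strongly monotone $T$ if and only if it is the Bregman PPA or the anisotropic PPA of Laude and Patrinos, generated by a convex $C^1$ function. Every other balanced rule cycles, for some number of blocks, on a strongly convex-concave quadratic saddle-point problem over a product of simplices. In particular, a nonquadratic Bregman term and a nonquadratic anisotropic term can neither be added nor used on different groups of variables without losing this guarantee. The proof attaches a random walk to each cycle-free rule that is not of Bregman type. Recurrence of the walk forces the rule to be anisotropic, and transience forces it to be linear.
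\end{abstract}

\section{Introduction}
\subsection{Motivation and prior work}
Two nonlinear families of proximal point algorithms are available for a monotone inclusion $0\in T(x)$. The Bregman PPA \cite{CZ,Eck,CT} and the anisotropic PPA of Laude and Patrinos \cite{LP} solve, respectively,
\begin{equation}\label{eq:two}
\nabla\psi(x^k)-\nabla\psi(x^{k+1})\in T(x^{k+1})
\qquad\text{and}\qquad
\nabla\phi(x^k-x^{k+1})\in T(x^{k+1}).
\end{equation}
As observed in \cite{LP}, they are the classical PPA for $T\circ\nabla\psi^*$ and for $\nabla\phi^*\circ T$. Thus one preconditions $T$ on the right and the other on the left. Their convergence proofs are different. The first compares each iterate with a solution and decreases a primal distance. The second compares consecutive iterates and decreases a function of the residual. Each family yields its own augmented Lagrangian methods; see \cite{Eck,Lau} and \cite{LP,OBLP}.

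This raises the question whether the two families are special cases of a larger one. A linear system can be preconditioned on both sides at once. One may also wish to add a higher-order term to a Bregman distance, or to treat some variables by one method and the rest by the other. In minimization there is much freedom of this kind, because the objective decreases for very general proximal costs \cite{LA}. For monotone inclusions, the frameworks of Luque \cite{Luq} and of Bauschke, Wang and Yao \cite{BWY} replace the gradients in \eqref{eq:two} by other monotone maps, but each keeps one of the two forms. We are not aware of a published result showing that these forms are necessary.

The closest techniques come from control theory. Kharitenko and Scherer \cite{KS} show that the multiplier test of O'Shea, Zames and Falb \cite{ZF} is exact for a \emph{linear} system once arbitrarily many copies of the system are allowed; see also \cite{SSCK}. They use linear programming duality and averaging over cyclic shifts. Cycles are used to refute convergence of first-order methods in \cite{GDT,GTD}. Section~\ref{sec:duality} adapts these ideas. In our problem, however, the algorithm is nonlinear and is itself the unknown. The main task is to solve the resulting inequality for the algorithm without knowing the multiplier.

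\subsection{Contributions}
We study iterations $g(x^k,x^{k+1})\in T(x^{k+1})$ in which a continuous rule $g$ acts blockwise. Theorem~\ref{thm:main} shows that, among balanced rules, the two families in \eqref{eq:two} are exactly those that converge on all strongly monotone problems with any number of blocks. Both the algebraic form of the rule and the existence of a convex potential are conclusions. Balanced rules include all antisymmetric rules, all translation invariant rules, and their sums.

The theorem determines the rule on steps of every length. It therefore applies to rules whose linearization on the diagonal is zero or does not exist, such as powers $|x-y|^{p-2}(x-y)$ with position-dependent weights. It also shows that every nonzero, compactly supported, antisymmetric perturbation of the classical rule creates a cycle, however small the perturbation is.

The cycles occur for quadratic saddle-point problems with compact domain and a unique solution, and they are reached from an open set of initial points. We deduce that the combinations of left and right preconditioning mentioned above fail when both ingredients are nonlinear (for the two-sided method we take $\phi$ even). Examples show that neither balance nor the arbitrary number of blocks can be dropped from the theorem.

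\subsection{Standing assumptions and notation}
Throughout, $X\neq\{0\}$ is a Euclidean space, identified with its dual, and $X^m$ carries the product inner product. An operator $T:X^m\rightrightarrows X^m$ is strongly monotone if for some $\mu>0$ we have $\ip{x-y}{v-v'}\ge\mu\|x-y\|^2$ whenever $v\in T(x)$ and $v'\in T(y)$. If it is also maximal monotone, it has a unique zero $x^\star$. We write $N_Y$ for the normal cone of a convex set $Y$, and $D_\psi(x,y)=\psi(x)-\psi(y)-\ip{\nabla\psi(y)}{x-y}$. A function is called quadratic if it is a polynomial of degree at most two. For an interval $J$ we put $J^\delta=J+[-\delta,\delta]$. The constant $C$ may change from line to line.

\subsection{Paper organization}
Section~\ref{sec:rules} states the classification and proves sufficiency. Section~\ref{sec:duality} turns the absence of cycles into a dissipation inequality. Section~\ref{sec:analysis} solves this inequality and is the core of the paper. Section~\ref{sec:appl} gives applications and discusses the hypotheses, and Section~\ref{sec:concl} concludes.

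\section{Proximal point algorithms with a general rule}\label{sec:rules}
\begin{definition}
A \emph{rule} is a continuous map $g:X\times X\to X$ with $g(x,x)=0$ for all $x$. It is
\begin{enumerate}
\item \emph{reversible} if $g(y,x)=-g(x,y)$;
\item \emph{balanced} if $g(x,y)+g(y,x)$ depends only on $x-y$;
\item \emph{Bregman} if $g(x,y)=\nabla\psi(x)-\nabla\psi(y)$ for a convex $\psi\in C^1(X)$;
\item \emph{anisotropic} if $g(x,y)=\nabla\phi(x-y)$ for a convex $\phi\in C^1(X)$ with $\nabla\phi(0)=0$.
\end{enumerate}
\end{definition}
Reversible, Bregman and anisotropic rules are balanced. A rule acts on $X^m$ block by block; for $X=\R$ this gives the coordinatewise methods. An \emph{orbit} for $T:X^m\rightrightarrows X^m$ is a sequence with
\begin{equation}\label{eq:alg}
v^k:=g(x^k,x^{k+1})\in T(x^{k+1}),\qquad k\ge0 .
\end{equation}
If $-g(x,\cdot)$ is monotone for every $x$ and $T$ is maximal and strongly monotone, each initial point has exactly one orbit. We do not need this assumption. A \emph{cycle} is a nonconstant periodic orbit.

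By a \emph{quadratic saddle operator} we mean an operator on $X^m\times X^m$ of the form
\begin{equation}\label{eq:saddle}
T(x,y)=\big(\mu x+A^\top y+N_Y(x)\big)\times\big(\mu y+c-Ax+N_Y(y)\big),
\end{equation}
where $\mu>0$, $A$ is linear, $c\in X^m$, and $Y\subset X^m$ is a simplex. It is associated with the Lagrangian $\frac\mu2\|x\|^2+\ip{Ax-c}{y}-\frac\mu2\|y\|^2$ on $Y\times Y$, and it is maximal and strongly monotone. For this operator, \eqref{eq:alg} is the proximal method of multipliers \cite{Roc}, \cite[Section 5]{LP}, with the rule $g$ on all primal and dual blocks.

\begin{theorem}[classification]\label{thm:main}
Let $g$ be a balanced rule. Then the following are equivalent:
\begin{enumerate}
\item For every $m$ and every maximal, strongly monotone $T$ on $X^m$, every orbit converges to the zero of $T$.
\item For every $m$, no Lipschitz continuous, strongly monotone $T:X^m\to X^m$ has a cycle.
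\item For every $m$, no quadratic saddle operator has a cycle.
\item The rule $g$ is Bregman or anisotropic.
\end{enumerate}
If these conditions fail, some quadratic saddle operator has a cycle that can be entered in one step from every point of a nonempty open set.
\end{theorem}

Clearly (i) implies (ii) and (iii). Sufficiency of (iv) follows from the known Lyapunov inequalities, which we recall because our potentials need not be strictly convex.

\begin{proof}[Proof of ``(iv)$\Rightarrow$(i)'']
Extend $\psi$ or $\phi$ to $X^m$ by summing over the blocks. In the Bregman case the three-point identity \cite{CT} gives
\[
\mu\|x^{k+1}-x^\star\|^2\le\ip{x^{k+1}-x^\star}{v^k}\le D_\psi(x^\star,x^k)-D_\psi(x^\star,x^{k+1}),
\]
and we sum over $k$. In the anisotropic case we argue as in \cite{LP}. The numbers $\phi^*(v^k)$ are finite and at least $-\phi(0)$. Since $x^{k+1}-x^{k+2}\in\partial\phi^*(v^{k+1})$,
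\[
\phi^*(v^k)-\phi^*(v^{k+1})\ge\ip{x^{k+1}-x^{k+2}}{v^k-v^{k+1}}\ge\mu\|x^{k+1}-x^{k+2}\|^2 .
\]
Hence the steps tend to zero, and $\mu\|x^{k+1}-x^\star\|\le\|v^k\|\to0$.
\end{proof}

\section{Duality between cycles and dissipation inequalities}\label{sec:duality}
In this section $g$ is any rule. A \emph{path} is a bounded sequence $x=(x_k)_{k\in\Z}$ in $X$. Paths are test objects and need not be orbits. With a path we associate its steps and residuals,
\[
u_k=x_{k-1}-x_k,\qquad v_k=g(x_{k-1},x_k).
\]
A path is \emph{finite} if only finitely many steps are nonzero. It is an \emph{excursion from $a$} if $x_k=a$ for all but finitely many $k$. Sums over $k$ run over $\Z$ for finite paths and over one period for periodic paths. For $j\ge1$ let
\[
q_j(x)=\sum_k\ip{x_{k+j}-x_k}{v_{k+j}-v_k}=\sum_k\ip{2x_k-x_{k+j}-x_{k-j}}{v_k}.
\]

The saddle function in the next proof is a finite version of the representations of monotone operators due to Krauss \cite{Kra} and Fitzpatrick \cite{Fit}.

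\begin{lemma}[construction of cycles]\label{lem:cycle}
Let $N\ge2$. Suppose that finitely many $N$-periodic paths $x^{(i)}$ satisfy $\sum_iq_j(x^{(i)})>0$ for all $1\le j\le N/2$. Then conditions (ii) and (iii) of Theorem~\ref{thm:main} fail, and the cycle in (iii) can be entered in one step from a nonempty open set.
\end{lemma}
\begin{proof}
Add to the family the path that equals a small nonzero vector on $N\Z$ and vanishes elsewhere. By continuity of $g$ the strict inequalities persist. Let $\bx_k\in X^m$ have the blocks $x^{(i)}_{k+l}$, for all $i$ and $0\le l<N$, and put $\bv_k=g(\bx_{k-1},\bx_k)$. The added path makes $\bx_1,\dots,\bx_N$ linearly independent. Moreover $\ip{\bx_{k+j}-\bx_k}{\bv_{k+j}-\bv_k}=\sum_iq_j(x^{(i)})$, so
\begin{equation}\label{eq:strict}
\ip{\bx_k-\bx_l}{\bv_k-\bv_l}>0\qquad(1\le k<l\le N).
\end{equation}

``(ii)'': For small $t>0$ the map $\bx_k\mapsto\bx_k-t\bv_k$ has Lipschitz constant less than one. By Kirszbraun's theorem \cite{Kir} it extends to a map $F:X^m\to X^m$ with the same constant. Then $T=(\mathrm{Id}-F)/t$ is Lipschitz and strongly monotone, and $T(\bx_k)=\bv_k$.

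``(iii)'': Let $Y$ be the convex hull of the $\bx_k$, and choose vectors $\lambda_k$ with $\ip{\lambda_k}{\bx_l}=\delta_{kl}$. Then $\lambda_k$ is an interior point of $N_Y(\bx_k)$. Take $\mu>0$ so small that \eqref{eq:strict} also holds for $p_k=\bv_k-\mu\bx_k-\mu\lambda_k$ in place of $\bv_k$. Define $A$ and $c$ by
\[
Ax-c=\sum_{l=1}^N\ip{p_l}{x-\bx_l}\,\lambda_l .
\]
Then $A^\top\bx_k=p_k$, and $d_k=c-A\bx_k$ satisfies
\[
\ip{p_k-d_k}{\bx_l-\bx_k}=\ip{p_k-p_l}{\bx_l-\bx_k}\le0 .
\]
Thus $p_k-d_k\in N_Y(\bx_k)$. Both factors of $T(\bx_k,\bx_k)$ in \eqref{eq:saddle} therefore contain $\mu\bx_k+p_k+N_Y(\bx_k)$, which has $\bv_k$ in its interior. So $(\bx_k,\bx_k)$ is a cycle. By continuity of $g$, the point $(\bx_1,\bx_1)$ is a successor of every point near $(\bx_0,\bx_0)$.
\end{proof}

An \emph{ellipse of period $N\ge3$} is a path $\xi_k=\operatorname{Re}(\zeta e^{ik\theta})$, where $\theta=2\pi/N$ and $\zeta$ lies in the complexification of $X$. Ellipses detect gradients.

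\begin{lemma}\label{lem:ellipse}
Let $F:X\to X$ be continuous. Suppose that one of the inequalities
\[
\sum_k\ip{\xi_k}{F(a+\xi_{k-1})-F(a+\xi_k)}\le0,\qquad
\sum_k\ip{\xi_k}{F(a+\xi_{k-1}-\xi_k)}\le0
\]
holds for all $a\in X$ and all ellipses of period $N\ge N_0$. Then $F$ is the gradient of a convex function.
\end{lemma}
\begin{proof}
The hypothesis is preserved by mollification, and the conclusion by locally uniform limits. So let $F$ be smooth and put $A=DF(a)$. Shrinking the ellipse to zero and using $\sum_k\xi_k=0$, we obtain in either case
\[
0\ge\sum_k\ip{\xi_k}{A(\xi_{k-1}-\xi_k)}=\tfrac N2\operatorname{Re}\big[(e^{-i\theta}-1)\,\zeta^*A\zeta\big].
\]
Real vectors $\zeta$ show that $A$ is positive semidefinite. Letting $N\to\infty$ gives $\operatorname{Im}\zeta^*A\zeta\le0$, and replacing $\zeta$ by $\bar\zeta$ gives equality. Hence $A$ is symmetric.
\end{proof}

For weights $w=(w_j)_{j\ge1}$ with $w_j\ge0$ and $\sum_jw_j\le1$, define
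\[
(Mx)_k=\sum_{j\ge1}w_j(2x_k-x_{k+j}-x_{k-j}),\qquad \kappa(\theta)=2\sum_{j\ge1}w_j(1-\cos j\theta).
\]
The operator $M$ annihilates constants, satisfies $\|Mx\|_\infty\le4\|x\|_\infty$, and multiplies sinusoids of frequency $\theta$ by $\kappa(\theta)\in[0,4]$. The function $\kappa$ is continuous and $\kappa(0)=0$. If $w\ne0$, then $\kappa(\theta)>0$ for all small $\theta>0$.

\begin{definition}[dissipative rules]
Let $\sum_jw_j=1$. We write $g\in\Dw$ if every excursion $x$ satisfies
\[
Q(x):=\sum_k\ip{(Mx)_k}{v_k}=\sum_jw_jq_j(x)\le0 .
\]
\end{definition}
For $w_1=1$ this is the summed form of the inequality behind the dual Fej\'er monotonicity in \cite{LP}. General weights compare iterates at all lags.

\begin{proposition}\label{prop:alt}
Suppose that the hypothesis of Lemma~\ref{lem:cycle} fails for every $N$. Then $g$ is Bregman, or $g\in\Dw$ for some $w$ whose support has greatest common divisor one.
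\end{proposition}
\begin{proof}
Fix $N$ and consider the convex cone generated by the vectors $(q_j(x))_{1\le j\le N/2}$ of $N$-periodic paths. If it met the open positive orthant, so would a combination with rational coefficients, and hence one with positive integer coefficients. This is excluded. By separation there is a probability vector $w^N$ with $\sum_{j\le N/2}w^N_jq_j(x)\le0$ for all $N$-periodic $x$. Along a subsequence, $w^N_j\to w_j$ for every $j$. Put $w_\infty=1-\sum_jw_j\ge0$.

Let $x_k=a$ outside $0<k<K$. Periodizing $x$ with period $N\ge2K$ does not change $q_j(x)$ for $j\le N/2$. Also $q_j(x)=2\sum_k\ip{x_k-a}{v_k}$ for $j\ge K$. In the limit, every excursion from $a$ satisfies
\begin{equation}\label{eq:master}
\sum_k\ip{(Mx)_k+2w_\infty(x_k-a)}{v_k}\le0 .
\end{equation}
We draw two consequences, both valid for any $w_\infty\ge0$.

First, \eqref{eq:master} holds for every periodic path and every $a$. To see this, apply it to the excursion from $a$ that follows the path for $\tau$ periods, divide by $\tau$, and let $\tau\to\infty$. The two additional steps contribute $O(1)$. At distance $i$ from the ends, the change in $(Mx)_k$ is $O(\sum_{j\ge i}w_j)$, so the total error is $o(\tau)$.

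Second, if $g(x,y)=H(x)-H(y)$, then $g$ is Bregman. Indeed, for $x=a+\xi$ with $\xi$ an ellipse, \eqref{eq:master} reads $(\kappa(\theta)+2w_\infty)\sum_k\ip{\xi_k}{v_k}\le0$. The factor is positive for large periods, and Lemma~\ref{lem:ellipse} applies.

Suppose now that $w_\infty>0$. Since $a$ is arbitrary, $\sum_kv_k=0$ on every periodic path. Periods two and three give $g(x,y)=g(x,0)-g(y,0)$, so $g$ is Bregman.

If $w_\infty=0$, then $g\in\Dw$. Let $d$ be the greatest common divisor of the support of $w$. The slowed path $x'_k=x_{\lfloor k/d\rfloor}$ satisfies $q_{dj}(x')=q_j(x)$, so we may replace $w$ by $(w_{dj})_{j\ge1}$.
\end{proof}

\begin{lemma}\label{lem:props}
Let $g\in\Dw$. Then the following hold:
\begin{enumerate}
\item $Q(x)\le0$ for every periodic path. If $g(x,y)=H(x)-H(y)$, then $g$ is Bregman.
\item $Q(x)+Q(x')\le0$ whenever $x$ is a finite path from $a$ to $b$ and $x'$ is a finite path from $b$ to $a$.
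\item If $g$ is reversible, then every finite path $x$ and its reversal $\check x_k=x_{-k}$ satisfy
\begin{equation}\label{eq:S}
S(x):=\sum_k\ip{(Mu)_k}{v_k}=-Q(x)-Q(\check x)\ge0 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
``(i)'': These are the two consequences of \eqref{eq:master} for $w_\infty=0$.

``(ii)'': Join $x$ and $x'$ by a pause at $b$ to obtain an excursion. As the pause grows, its value of $Q$ tends to $Q(x)+Q(x')$ by dominated convergence.

``(iii)'': The residuals of $\check x$ are $-v_{1-k}$, so $Q(\check x)=-\sum_k\ip{(Mx)_{k-1}}{v_k}$. This gives the identity, and (ii) gives the sign.
\end{proof}

\section{Analysis of dissipative rules}\label{sec:analysis}
We fix a probability vector $w$ whose support has greatest common divisor one. Our aim is to show that every balanced rule in $\Dw$ is anisotropic. By its definition, $\Dw$ is a convex cone that is closed under pointwise convergence of rules. It is invariant under translations $g\mapsto g(\cdot+a,\cdot+a)$, under averaging of translates, and under reflections $g\mapsto-g(a-\cdot,a-\cdot)$.

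Let $(Z_n)$ be the random walk on $\Z$ that jumps by $j$ and by $-j$ with probability $w_j/2$ each. It is irreducible, and
\[
(Mx)_k=2\big(x_k-\mathbb E[x_{Z_1}\mid Z_0=k]\big).
\]
After a preliminary lemma we treat reversible rules, according to whether this walk is recurrent or transient.

\subsection{Rules that are affine in the position}
\begin{lemma}\label{lem:affine}
Let $g\in\Dw$ have the form $g(x,y)=P(x-y)+B(x-y)x$, where each $B(u)$ is a linear map. Then $g$ is anisotropic.
\end{lemma}
\begin{proof}
Suppose first that $B=0$. Fix $a\in X$ and an ellipse $\xi$ of period $N$. For $L=\tau N$ put
\[
s_k=\min\{\max\{k,0\},L\},\qquad x_k=\xi_{s_k}-s_ka .
\]
For $1\le k\le L$ the residuals $v_k=P(a+\xi_{k-1}-\xi_k)$ are $N$-periodic, and the other residuals vanish. On this range,
\[
(Ms)_k=\beta(k)-\beta(L-k),\qquad\text{where}\quad\beta(k)=\sum_jw_j\min\{j,k\}=o(k).
\]
This sequence is monotone, is bounded in absolute value by $\beta(L)$, and has sum $\beta(L)$. Split $\ip{a}{v_k}$ into its mean and a part with bounded partial sums. Summation by parts gives $\sum_k(Ms)_k\ip{a}{v_k}=O(\beta(L))=o(\tau)$. The truncation of $\xi$ also causes an error $o(\tau)$, as in the proof of Proposition~\ref{prop:alt}. Hence
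\[
Q(x)=\tau\,\kappa(2\pi/N)\sum_{k=1}^N\ip{\xi_k}{P(a+\xi_{k-1}-\xi_k)}+o(\tau).
\]
By the same calculation, the straight return path $x'$ with $L$ equal steps has $Q(x')=o(\tau)$. Lemmas~\ref{lem:props}(ii) and~\ref{lem:ellipse} show that $P$ is the gradient of a convex function.

In general, for each $d\in X$ the rule
\[
(x,y)\mapsto B(x-y)d=\lim_{t\to+\infty}t^{-1}g(x+td,y+td)
\]
belongs to $\Dw$. By the first part, both $B(\cdot)d$ and $B(\cdot)(-d)$ are gradients of convex functions. Therefore $B(\cdot)d$ is constant. It vanishes at zero, so $B=0$.
\end{proof}

\subsection{Recurrent case}
We choose the steps of a path to be harmonic for the walk at all but two times. Then \eqref{eq:S} has only two nonzero terms, however $g$ behaves along the rest of the path.

\begin{proposition}\label{prop:rec}
If the walk is recurrent, every reversible $g\in\Dw$ is anisotropic.
\end{proposition}
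\begin{proof}
Fix $y,p,q\in X$ and an integer $L\ge1$. Start the walk at $k$ and stop it at the first time $n\ge0$ at which $Z_n\in\{0,1\}$ or $|Z_n|>L$. Let $\alpha_k$ and $\alpha'_k$ be the probabilities of stopping at $0$ and at $1$. Consider the finite path with $x_0=y$ and steps $u_k=\alpha_kp+\alpha'_kq$. We have $v_k=0$ for $|k|>L$, and $(Mu)_k=0$ for all other $k\notin\{0,1\}$. So \eqref{eq:S} becomes
\[
\ip{(Mu)_0}{g(y+p,y)}+\ip{(Mu)_1}{g(y,y-q)}\ge0 .
\]
Let $L\to\infty$. By recurrence and irreducibility, $\alpha_k+\alpha'_k\to1$ for every $k$. Hence $(Mu)_0\to2\pi_0(p-q)$, where $\pi_0>0$ is the probability that the walk started at $0$ visits $1$ before it returns to $0$. By symmetry of the walk, $(Mu)_1\to2\pi_0(q-p)$. We obtain
\begin{equation}\label{eq:twostep}
\ip{p-q}{g(y+p,y)-g(y,y-q)}\ge0 .
\end{equation}
Letting $p$ approach $q$ from every direction gives $g(y+q,y)=g(y,y-q)$. In terms of $\Gamma(y,u)=g(y,y-u)$, this identity and \eqref{eq:twostep} say that
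\[
\Gamma(y+u,u)=\Gamma(y,u),\qquad\ip{p-q}{\Gamma(y,p)-\Gamma(y,q)}\ge0 .
\]
Let $d\in X$ and $k\in\Z\setminus\{0\}$. Apply the inequality at the point $y+ku$, with $p=u+d/k$ and $q=u$. Since $y+ku-kp=y-d$, periodicity yields
\[
\tfrac1k\,\ip{d}{\Gamma(y-d,u+d/k)-\Gamma(y,u)}\ge0 .
\]
The limits $k\to\pm\infty$ give $\ip{d}{\Gamma(y-d,u)-\Gamma(y,u)}=0$. Thus $F=\Gamma(\cdot,u)-\Gamma(0,u)$ satisfies $\ip{y}{F(y)}=0$ and $\ip{y'}{F(y)}=-\ip{y}{F(y')}$ for all $y,y'$. So $F$ is linear, and Lemma~\ref{lem:affine} applies.
\end{proof}

\subsection{Transient case}
In this subsection the walk is transient and $g\in\Dw$ is reversible. We use transience through the Chung--Fuchs condition \cite{CF},
\begin{equation}\label{eq:CF}
\int_0^\pi\frac{d\theta}{\kappa(\theta)}<\infty .
\end{equation}
It follows by Fatou's lemma, as $t\uparrow1$, from
\[
\sum_{n\ge0}t^n\,\mathbb P(Z_n=0\mid Z_0=0)=\frac1\pi\int_0^\pi\frac{d\theta}{1-t+t\kappa(\theta)/2}.
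\]

We will show that the residuals around every triangle sum to zero. The test paths for this travel a long distance, and we have assumed nothing about the growth of $g$. The next two lemmas derive the required growth bound from \eqref{eq:CF}.

Fix $a,e\in X$ and consider the scalar rule
\[
\gamma(s,t)=\ip{e}{g(a+se,a+te)} .
\]
It is reversible and dissipative for the same $w$. Applied to a path with a single step, \eqref{eq:S} gives $(s-t)\gamma(s,t)\ge0$. For $h>0$ we can therefore define a nonnegative measure on $\R$ by
\[
\nu_h(J)=\frac1h\int_J\gamma(t+h,t)\,dt .
\]

\begin{lemma}[comparison of step lengths]\label{lem:compare}
There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $0<\theta\in2\pi\mathbb Q$ satisfy $\kappa(\theta)>0$ and $\varepsilon:=\theta/\kappa(\theta)\le\varepsilon_0$. Let $\eta>0$ and $h,h'\in[\eta,2\eta]$. Then every bounded interval $J$ satisfies
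\[
\nu_h(J)\le(1+C\varepsilon)\,\nu_{h'}(J^{\eta/\theta}).
\]
\end{lemma}
\begin{proof}
We follow a sinusoid, moving inward mostly with steps of length $h$ and outward with steps of length $h'$. Write $\kappa=\kappa(\theta)$ and $R=\eta/(2\theta)$, so that $\eta=2\varepsilon\kappa R\le8\varepsilon R$. The sequence $y_k=R\cos k\theta$ is periodic, and $|y_k-y_{k-1}|\le\eta/2$.

Let $t_0$ be the least multiple of $h'$ with $t_0\ge20\varepsilon R$, and let $t_1$ be the greatest multiple of $h'$ with $t_1\le R-\eta$. Thus $t_0=O(\varepsilon R)$ and $t_1=R-O(\varepsilon R)$. Call $k$ \emph{special} if $t_0\le|y_k|<t_1$ and $|y_k|<|y_{k-1}|$. Define a periodic path by
\[
x_k=\operatorname{sign}(y_k)\cdot
\begin{cases}
t_0+h\lfloor(|y_k|-t_0)/h\rfloor&\text{if $k$ is special},\\
h'\lfloor|y_k|/h'\rfloor&\text{otherwise}.
\end{cases}
\]
Then $|x_k|\le R$ and $|x_k-y_k|\le2\eta$. Hence $z=Mx$ satisfies
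\begin{equation}\label{eq:z}
|z_k-\kappa y_k|\le8\eta=16\varepsilon\kappa R .
\end{equation}

Consider one half-wave of $y$, between two changes of sign. There $|y_k|$ rises above $t_1$ and then falls, so the special indices form a single run. The steps into, within and out of this run vanish or point toward zero. They occur where $|y_k|\ge t_0-\eta/2\ge16\varepsilon R$, so they satisfy $z_ku_k\ge0$ by \eqref{eq:z}. Every other nonzero step has length exactly $h'$.

The nonzero steps within the run have length $h$. They end at the consecutive levels $|x_k|=t_0+ih$, from $R-O(\varepsilon R)$ down to $t_0$. The step ending at level $t$ has $z_ku_k\ge\kappa(t-16\varepsilon R)h$. The sum of $z_ku_k$ over these steps is therefore at least $\frac12\kappa R^2(1-C\varepsilon)$.

Among the other steps of the half-wave, at most one outward step ends at each level $t=ih'\le R$, and it has $-z_ku_k\le\kappa(t+C\varepsilon R)h'$. There are at most $R/h'$ inward steps, each with $-z_ku_k\le16\varepsilon\kappa Rh'$. So the negative parts of $z_ku_k$ sum to at most $\frac12\kappa R^2(1+C\varepsilon)$.

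Now integrate the inequality $Q(x+c)\le0$ over $c\in J^R$. By reversibility, a nonzero step contributes $z_ku_k\,\nu_{|u_k|}(J_k)$, where $J_k=J^R+\min\{x_{k-1},x_k\}$. We have $J\subseteq J_k\subseteq J^{2R}$. Discard the nonnegative terms that are not within a run, and sum the two estimates over the half-waves of one period. This gives $(1-C\varepsilon)\nu_h(J)\le(1+C\varepsilon)\nu_{h'}(J^{2R})$, which proves the claim for small $\varepsilon_0$.
\end{proof}

Condition \eqref{eq:CF} is what makes the losses in this comparison summable over all scales.

\begin{lemma}[growth along lines]\label{lem:growth}
The following hold:
\begin{enumerate}
\item $\nu_1([0,N])=O(N)$ as $N\to\infty$.
\item If $\gamma(s,t)=f(s)-f(t)$, then $f$ is affine.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a limiting density.} Call a sequence $(\theta_i)_{i\ge0}$ \emph{admissible} if each $\theta_i$ satisfies the hypothesis of Lemma~\ref{lem:compare} and the numbers
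\[
\delta_l=\sum_{i\ge l}\Big(\frac{\theta_i}{\kappa(\theta_i)}+\frac{2^{-i}}{\theta_i}\Big)
\]
are finite. Such a sequence exists. Indeed, let $I_i=[(2/3)^{i+1}\theta_*,(2/3)^i\theta_*]$ with $\theta_*>0$ small, and choose $\theta_i\in I_i\cap2\pi\mathbb Q$ with $\kappa(\theta_i)\ge\frac12\max_{I_i}\kappa$. Then $\theta_i/\kappa(\theta_i)\le6\int_{I_i}d\theta/\kappa$ and $2^{-i}/\theta_i=O((3/4)^i)$, and we use \eqref{eq:CF}.

Fix any admissible sequence. Two numbers $h,h'\in(0,2^{-l}]$ can be linked through the powers of two between them. Applying Lemma~\ref{lem:compare} at most once for each $i\ge l$, with $\eta=2^{-i-1}$ and $\theta=\theta_i$, gives
\begin{equation}\label{eq:chain}
\nu_h(J)\le e^{C\delta_l}\,\nu_{h'}(J^{\delta_l})\qquad(0<h,h'\le2^{-l}).
\end{equation}
With $l=0$ and $h'=1$, we see that the measures $\nu_h$, $h\le1$, are uniformly bounded on each bounded interval.

Let $\rho$ be a smooth, even probability density that is supported in $[-1,1]$ and nonincreasing on $[0,1]$. Put $G_h=\rho*\nu_h$. The superlevel sets of $\rho$ are intervals. Integrating \eqref{eq:chain} over the levels and using that $\rho$ is Lipschitz, we get $G_h\le G_{h'}+O(\delta_l)$ locally uniformly, for $h,h'\le2^{-l}$. Hence $G_h$ has a limit $G$ as $h\downarrow0$, and
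\begin{equation}\label{eq:rate}
G_h=G+O(\delta_l)\quad\text{locally uniformly, for }h\le2^{-l}.
\end{equation}
All derivatives of $G_h$ are locally bounded uniformly in $h$, so $G$ is smooth. It does not depend on the admissible sequence.

\emph{Step 2: $G$ is constant.} The averaged rule
\[
\bar\gamma(s,t)=\int\rho(c)\,\gamma(s-c,t-c)\,dc=(s-t)\,G_{|s-t|}(\min\{s,t\})
\]
is dissipative. Fix real numbers $c,A,B$ and put
\[
\xi(t)=c+A\cos t+B\sin2t,\qquad I=\int_0^{2\pi}A\cos t\;G(\xi(t))\,\xi'(t)\,dt .
\]
Since $\int_0^{2\pi}(\xi-c)G(\xi)\xi'\,dt=0$, the same integral with $B\sin2t$ in place of the factor $A\cos t$ equals $-I$.

Test $\bar\gamma$ on the periodic paths $x_k=\xi(\pm k\vartheta_l)$, where $\vartheta_l=2\pi2^{-l}$. Their steps have length at most $2^{l_0-l}$ for some fixed $l_0$. Put $\omega_l=\delta_{l-l_0}+2^{-l}$. By \eqref{eq:rate}, the residuals are $v_k=\mp\vartheta_l\,(G(\xi)\xi')(\pm k\vartheta_l)+O(\vartheta_l\omega_l)$. Comparing sums with integrals, we obtain
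\[
0\ge Q(x)=\mp I\big(\kappa(\vartheta_l)-\kappa(2\vartheta_l)\big)+O\big(\omega_l\,(\kappa(\vartheta_l)+\kappa(2\vartheta_l))\big).
\]
Suppose that $I\ne0$. Both signs are allowed, so for all large $l$,
\begin{equation}\label{eq:slow}
\kappa(\vartheta_l)\ge(1-C\omega_l)\,\kappa(\vartheta_{l-1})>0 .
\end{equation}
As $\omega_l\to0$, it follows that $\kappa(\vartheta_l)\ge2^{-l/2}$ for large $l$. Consequently $\theta_i=\vartheta_{i_0+\lfloor i/2\rfloor}$ is admissible for large $i_0$, and for this sequence $\delta_l=O(2^{-l/4})$. Inequality \eqref{eq:slow} was derived for an arbitrary admissible sequence, so it now holds with $\sum_l\omega_l<\infty$. Then $\kappa(\vartheta_l)$ stays bounded away from zero. This contradicts $\kappa(\vartheta_l)\to\kappa(0)=0$.

Hence $I=0$ for all $c,A,B$. If $H$ is a primitive of $G$, then $I=A\int_0^{2\pi}\sin t\;H(\xi(t))\,dt$. Differentiation in $B$ at $B=0$ gives
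\[
\int_0^{2\pi}\sin t\,\sin2t\;G(c+A\cos t)\,dt=0 .
\]
Differentiation in $A$ at $A=0$ now gives $\frac\pi2G'(c)=0$.

``(i)'': By \eqref{eq:chain}, for every $h\le1$ we have
\[
\nu_1([0,N])\le C\,\nu_h([-\delta_0,N+\delta_0])\le C\int_{-\delta_0-1}^{N+\delta_0+1}G_h(t)\,dt .
\]
Let $h\downarrow0$ and use that $G$ is constant.

``(ii)'': Here $G=(\rho*f)'$. So $\rho*f$ is affine for every $\rho$ as above, and hence so is $f$.
\end{proof}

\begin{proposition}\label{prop:trans}
If the walk is transient, every reversible $g\in\Dw$ is anisotropic with a quadratic $\phi$.
\end{proposition}
\begin{proof}
Suppose that for some $a,p,q\in X$,
\[
b:=g(a,a+p)+g(a+p,a+q)+g(a+q,a)\ne0 .
\]
Use the scalar rule $\gamma$ on the line through $a$ with $e=-b$. By Lemma~\ref{lem:growth}(i), for each integer $N\ge1$ there is $c\in[0,1]$ with $\sum_{k=1}^N\gamma(c+k,c+k-1)\le CN$. Put $s_k=0$ for $k\le0$ and $s_k=c+\min\{k-1,N\}$ for $k\ge1$, and let $r_k=a+s_ke$. The increments of $s$ lie in $[0,1]$, so
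\begin{equation}\label{eq:ramp}
S(r)\le4\sum_k|\gamma(s_{k-1},s_k)|\le CN .
\end{equation}

Let $\xi^{(1)},\xi^{(2)},\xi^{(3)}$ vanish outside $-3N<k\le0$. On this range let them repeat the patterns
\[
(p,q,0),\qquad(-p,0,0),\qquad(0,-q,0),
\]
respectively. Their sum is zero. Consider the three paths $x^{(i)}=r+\xi^{(i)}$.

For $k\ge1$ all three have the same residuals as $r$. Since $\sum_iM\xi^{(i)}=0$, these indices contribute exactly $3Q(r)$ to $\sum_iQ(x^{(i)})$. For $k\le0$ the residuals are bounded independently of $N$, and they vanish if $k\le-3N$. Over one pattern they sum to $b$ for $i=1$, and to zero for $i=2,3$ by reversibility. Moreover $M\xi^{(i)}$ is bounded, and for $k\le0$,
\[
(Mr)_k=\sigma_kb,\qquad\text{where}\quad\sigma_k=\sum_jw_js_{k+j},\quad|\sigma_k-\sigma_{k-1}|\le1 .
\]
It follows that
\[
\sum_{i=1}^3Q(x^{(i)})=3Q(r)+\|b\|^2\sum_{l=0}^{N-1}\sigma_{-3l}+O(N).
\]
By Lemma~\ref{lem:props}(ii), $Q(x^{(i)})+Q(\check r)\le0$ for each $i$. Together with \eqref{eq:S} and \eqref{eq:ramp}, this gives $\sum_{l<N}\sigma_{-3l}=O(N)$. Each of these $N$ terms is at least $N\sum_{j>4N}w_j$. Therefore $\sum_{j\ge n}w_j=O(1/n)$. For small $\theta>0$ and $n=\lceil2/\theta\rceil$ we obtain
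\[
\kappa(\theta)\le\theta^2\sum_jw_j\min\{j,n\}^2\le2\theta^2\sum_{i=1}^ni\sum_{j\ge i}w_j=O(\theta),
\]
which contradicts \eqref{eq:CF}.

Thus all triangle sums vanish, and $g(x,y)=g(x,0)-g(y,0)$. By Lemma~\ref{lem:props}(i), $g$ is Bregman with some convex $\psi$. By Lemma~\ref{lem:growth}(ii), $\psi$ is quadratic on every line. The same is true of its mollifications, whose third derivatives then vanish by polarization. So $\psi$ is quadratic, and we take $\phi$ to be its homogeneous part of degree two.
\end{proof}

\subsection{Balanced rules}
\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
It suffices to show that (iv) holds whenever the hypothesis of Lemma~\ref{lem:cycle} fails for every $N$. That lemma then gives the remaining implications and the final assertion. By Proposition~\ref{prop:alt} we may assume that $g\in\Dw$.

Write $z=(x+y)/2$ and $u=x-y$. Since $g$ is balanced,
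\[
g(x,y)=\Gamma(z,u)+E(u),
\]
where $E(u)=\frac12(g(x,y)+g(y,x))$ is even and $\Gamma$ is odd in $u$. For every $a\in X$ the rule
\[
g(x,y)-g(a-x,a-y)=\Gamma(z,u)+\Gamma(a-z,u)
\]
is reversible and belongs to $\Dw$. By Propositions~\ref{prop:rec} and~\ref{prop:trans} it does not depend on $z$. Hence
\[
\Gamma(z,u)+\Gamma(a-z,u)=\Gamma(0,u)+\Gamma(a,u).
\]
So $\Gamma(\cdot,u)-\Gamma(0,u)$ is additive and continuous, and therefore linear. Since $z=x-u/2$, Lemma~\ref{lem:affine} shows that $g$ is anisotropic.
\end{proof}

\section{Application: Combining left and right preconditioning}\label{sec:appl}
We return to the methods proposed in the introduction, and add two kinds of rules that depend on the position.

\begin{corollary}\label{cor:appl}
Let $\psi,\phi$ be convex, $C^1$ and nonquadratic, with $\nabla\phi(0)=0$. Each of the following rules has, for some number of blocks, a cycle for a quadratic saddle operator and a cycle for a Lipschitz, strongly monotone operator.
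\begin{enumerate}
\item Two-sided preconditioning: $g(x,y)=\nabla\phi(\nabla\psi(x)-\nabla\psi(y))$, where $\phi$ is even and both functions are strictly convex and super-coercive. In the variable $\nabla\psi(x)$ this is the classical PPA for $\nabla\phi^*\circ T\circ\nabla\psi^*$.
\item Added regularizers: $g(x,y)=\nabla\psi(x)-\nabla\psi(y)+\nabla\phi(x-y)$.
\item Mixed variables: $g(x,y)=\big(\nabla\psi(x_1)-\nabla\psi(y_1),\,\nabla\phi(x_2-y_2)\big)$ on $X=X_1\times X_2$.
\item Weighted powers: $g(x,y)=\omega(\frac{x+y}2)\,|x-y|^{p-2}(x-y)$ on $X=\R$, where $p>1$, $p\ne2$, and $\omega$ is positive, continuous and nonconstant.
\item Local perturbations: $g(x,y)=x-y+r(x,y)$, where $r\ne0$ is a reversible rule with compact support.
\end{enumerate}
\end{corollary}
\begin{proof}
All five rules are balanced. We check that none is Bregman or anisotropic. Bregman rules satisfy $g(x,y)+g(y,z)=g(x,z)$.

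``(i)--(iii)'': In (i) both gradients are bijections of $X$. In each case the identity above would make $\nabla\phi$ additive, hence linear. Translation invariance would make $\nabla\psi(y+u)-\nabla\psi(y)$ independent of $y$, hence $\nabla\psi$ affine.

``(iv)'': The rule is not translation invariant. If a step is divided into $K$ equal parts, the residuals sum to a quantity of exact order $K^{2-p}$, so the identity fails.

``(v)'': A translation invariant $r$ with compact support is zero. If $r$ satisfies the identity, a distant point $z$ gives $r(x,y)=r(x,z)-r(y,z)=0$.
\end{proof}

In (ii), in (iii), and in (i) for $X=\R$, the map $-g(x,\cdot)$ is monotone. In these cases the iteration is uniquely defined, and for some quadratic saddle operator it fails to converge from an open set of initial points. In (iii), each of the two players in \eqref{eq:saddle} has variables of both types.

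We close by showing that two of the hypotheses of Theorem~\ref{thm:main} are needed.

\begin{example}[a single block]
Let $\omega:X\times X\to[1,2]$ be continuous and symmetric. For $m=1$, the reversible rule $\omega(x,y)(x-y)$ is the classical PPA with step-sizes in $[\frac12,1]$, so it converges. In general it is neither Bregman nor anisotropic.
\end{example}

\begin{example}[an unbalanced convergent rule]
On $X=\R$ let
\[
\ell(y,u)=\tfrac12u^2+\tfrac14u^4-\tfrac13u^3\tanh y,\qquad g(x,y)=\partial_u\ell(y,x-y).
\]
Then $g(x,y)+g(y,x)=-(x-y)^2(\tanh x+\tanh y)$. So $g$ is not balanced, and in particular neither Bregman nor anisotropic. Nevertheless it satisfies condition (i) of Theorem~\ref{thm:main}. The Lyapunov function below is a discrete analogue of those used for stable games \cite{HS,FS}.

The function $\ell(y,\cdot)$ is convex, and $\ell(y+u,u)\le\ell(y,u)$. Along one coordinate of an orbit, in the notation of Section~\ref{sec:duality}, put
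\[
V_k=u_kv_k-\ell(x_k,u_k)=\max_u\{uv_k-\ell(x_k,u)\}\ge0 .
\]
Taking $u=u_{k+1}$ in the maximum gives
\[
V_k\ge u_{k+1}v_k-\ell(x_{k+1},u_{k+1})=V_{k+1}+(x_{k+1}-x_k)(v_{k+1}-v_k).
\]
Sum over the coordinates and use strong monotonicity. The steps are square summable, so the residuals tend to zero and the orbit converges to $x^\star$.
\end{example}

\section{Conclusion}\label{sec:concl}
We have shown that a balanced proximal rule converges on all strongly monotone problems, for every number of blocks, exactly when it is Bregman or anisotropic. Within this class the method of Laude and Patrinos is therefore the only alternative to the Bregman PPA, and the two have no proper common extension with this guarantee. The cycles are obtained by separation, and the proof does not bound their period or the number of blocks. It also uses that the rule is defined on the whole space. Rules with barriers, and an explicit description of the convergent unbalanced rules, are not covered.

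\end{document}
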